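\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathrm i}
\newcommand{\tr}{{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Rank probabilities for real random partially symmetric
$m\times n\times 2\times\cdots\times 2$ tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider real $m\times n\times2\times\cdots\times2$ tensors that are symmetric in their last $d$ indices, with rank measured by terms having the same symmetry. For fixed $m,n$ and large $d$ the generic complex rank is $mnd/(m+n)+{\rm O}(1)$. We prove that, with probability tending to one, the real rank of a Gaussian tensor is instead
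$mnd/(m+n-1)+{\rm O}(d^{2/3}(\log d)^{1/3})$.
The ranks at least $\varepsilon d$ below this value have total probability at most $e^{-cd^2}$, where $c=c(m,n,\varepsilon)>0$.
We also prove, for all $m,n,d$, that the largest typical rank differs from $mn(d+1)/(m+n-1)$ by at most $\min(m,n)$.
For $m=n=N$ and odd $d\ge3$, the number of typical ranks lies between $(d+5)/4$ and $(d+5)/2$ for every $N$.
\end{abstract}

\vskip.5cm
\noindent
Keywords: {\it tensors, typical rank, random tensors, binary forms, partial realization}

\vskip.2cm
\noindent
AMS classification codes: 15A69, 14P10, 60B20, 93B15

\section{Introduction}

Let $\T$ be a real $m\times n\times2\times\cdots\times2$ array of order $d+2$, where $d\ge1$, that is symmetric in its last $d$ indices. By its (real) rank we always mean the least $r$ for which
\begin{equation}\label{CP}
\T=\sum_{i=1}^r u_i\otimes v_i\otimes w_i^{\otimes d}\qquad(u_i\in\R^m,\ v_i\in\R^n,\ w_i\in\R^2).
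\end{equation}
Such a tensor is determined by the $m\times n$ slices $T_0,\dots,T_d$, where $T_j$ is obtained by setting $j$ of the last $d$ indices equal to $2$ and the others equal to $1$. Throughout we take $m\le n$ and write
$$M=mn(d+1)$$
for the dimension of the space of these tensors. If $w_i=(1,t_i)$, then (\ref{CP}) reads
\begin{equation}\label{exp}
T_j=\sum_{i=1}^r t_i^{\,j}\,u_iv_i^\tr\qquad(0\le j\le d).
\end{equation}
We call the $t_i$ the nodes. In systems theory, (\ref{exp}) is a partial realization \cite{Kal} of the sequence $T_0,\dots,T_d$ with a real diagonal state matrix.

A rank is typical if it is attained on a set of positive measure. The smallest typical rank is the generic rank over $\C$ \cite{BT}, and every integer between two typical ranks is typical \cite{BBO}. To ask how likely these ranks are, we let $\T$ be Gaussian, that is, the symmetrization of an array of independent standard normal variables. Equivalently, the entries of the slices are independent and centred normal, and those of $T_j$ have variance $1/\binom dj$.

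Two much studied families lie at the edges of this one. For $d=1$ and $m=n=N$ we have ordinary $N\times N\times2$ tensors, whose typical ranks $N$ and $N+1$ were found by ten Berge and Kiers \cite{tBK}. Building on \cite{FM}, Bergqvist and Forrester \cite{BF} computed the probability of rank $N$ exactly and showed that its logarithm is asymptotic to $(N^2/4)\log(e/4)$. For $m=n=1$ we have binary forms. Here Comon and Ottaviani \cite{CO} found three typical ranks in degree $5$, and Blekherman \cite{Bl} proved that all ranks from $\lfloor d/2\rfloor+1$ to $d$ are typical. More recently, Breiding, Eggleston and Rosana \cite{BER} expressed the rank probabilities of certain three-way formats, which have at most two typical ranks, through real linear sections of the Segre variety. Buczy\'nski and Micha{\l}ek \cite{BM} proved that for three-way formats growing in fixed proportions even the maximal real rank agrees with the parameter count to leading order.

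We show that real tensors of the form (\ref{CP}) obey a different count. Each term in (\ref{exp}) has $m+n$ parameters, one of which is the node, and the generic complex rank is close to $M/(m+n)$. Over $\R$ the nodes contribute almost nothing, and the relevant number is
\begin{equation}\label{count}
\frac{M}{m+n-1}.
\end{equation}
For $N\times N\times 2$ tensors, (\ref{count}) rounds up to $N+1$, the prevailing rank in \cite{BF}. We prove that in every format the largest typical rank is within $m$ of (\ref{count}). For fixed $m,n$ and large $d$ the number of typical ranks is therefore proportional to $d$, and we prove that the Gaussian probability concentrates within ${\rm o}(d)$ of the top of this range. The probability estimate is explicit in $m,n,d$, but it is informative only when $d$ is large compared with $\log n$. In particular it does not contain the formula of \cite{BF}.

\section{Probabilities for typical ranks of $m\times n\times2\times\cdots\times2$ tensors}

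Let $V_d$ be the space of real forms of degree $d$ in $x,y$, and write $g(\theta)=g(\cos\theta,\sin\theta)$. We regard $\T$ as the linear map from $V_d$ to $m\times n$ matrices with $\T(x^{d-j}y^j)=T_j$. Then (\ref{CP}) becomes
\begin{equation}\label{dec}
\T(g)=\sum_{i=1}^r g(\theta_i)\,u_iv_i^\tr\qquad(g\in V_d).
\end{equation}
The dual space consists of the $m\times n$ matrices $S=\sum_jS_jx^{d-j}y^j$ of forms, with pairing $\langle\T,S\rangle=\sum_j{\rm tr}(T_j^\tr S_j)$. Under (\ref{dec}) we have $\langle\T,S\rangle=\sum_iu_i^\tr S(\theta_i)v_i$. The pairing extends linearly to complex $S$.

It is useful to treat a family of Gaussian laws at once. Every form has an expansion $g(\theta)=\sum_k\hat g_ke^{\I k\theta}$, where $k=-d,-d+2,\dots,d$. Given weights $\omega_k=\omega_{-k}>0$, put
$$\|g\|^2=\sum_k\omega_k^2|\hat g_k|^2 .$$
Let $\|S\|^2$ be the sum of the squared norms of the entries of $S$, and give tensors the dual Euclidean norm. Denote the standard Gaussian law for this norm by $\Pr_\omega$. For an integer $J\ge1$ set
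$$\gamma_J=\max\{\omega_j/\omega_{j+2l}:\ j\ge0,\ l\ge J,\ j+2l\le d\},$$
where $j$ has the parity of $d$ and an empty maximum is $0$.

\begin{theorem}\label{gen}
Let $r,J\ge1$ be integers such that
$$q:=M-r(m+n-1)-m(2J-1)\ge1 .$$
Then for every choice of weights
\begin{equation}\label{genb}
\Pr\nolimits_\omega(\rank\T\le r)\le M^{14r}\gamma_J^{\,q}.
\end{equation}
\end{theorem}

The proof has two parts. We first show that as $\T$ moves, real nodes must move very fast in $q$ independent directions. We then show that the nodes can be chosen as algebraic functions of $\T$ of controlled degree. Since the angles $\theta_i$ are bounded, such functions can move fast only on a small set. This last principle is that of Yomdin's quantitative Sard theorem \cite{Y}. We prove the version needed here because the dependence on the dimension matters. In the next two lemmas $r,J,q$ are as in Theorem \ref{gen}, so that $r<m(d+1)\le M$.

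\begin{lemma}\label{fast}
Suppose that (\ref{dec}) holds on an open set of tensors, with $u_i,v_i,\theta_i$ smooth real functions of $\T$ and the $\theta_i$ distinct modulo $\pi$. Let $\sigma_q$ be the $q$-th largest singular value of the differential $D\theta$ of $\theta=(\theta_1,\dots,\theta_r)$. Then at every point of the set with $\|\T\|\le M$,
$$M^6\gamma_J\,\sigma_q\ge1 .$$
\end{lemma}

\begin{proof}
Fix such a point, and consider complex matrices $S$ of forms of degree $d$ with
\begin{equation}\label{ker}
u_i^\tr S(\theta_i)=0,\qquad S(\theta_i)v_i=0\qquad(1\le i\le r).
\end{equation}
For each $i$ these are at most $m+n-1$ independent conditions. Indeed, if $u_i$ and $v_i$ are nonzero the two systems share the equation $u_i^\tr S(\theta_i)v_i=0$, and otherwise one system is empty. Put $\lambda_i=u_i^\tr S'(\theta_i)v_i$. When $\langle\T,S\rangle$ is differentiated with $S$ fixed, (\ref{ker}) removes the terms containing derivatives of $u_i$ and $v_i$. Hence
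\begin{equation}\label{adj}
\langle\dot\T,S\rangle=\sum_i\lambda_i\dot\theta_i,\qquad\mbox{that is,}\qquad S=(D\theta)^\tr\lambda .
\end{equation}
We shall find a $q$-dimensional space of such $S$ on which $\lambda$ is small.

The vectors $u_i,v_i$ may be arbitrarily large compared with $\T$. Nevertheless, $\lambda_i$ can be expressed through $\T$ itself by a division. Let $h$ be a form of degree $d$ with $h(\theta)=0$, and for $j\equiv d\pmod2$ put
$$c_j=2\I\sum_{k>j}\hat h_ke^{\I k\theta}=-2\I\sum_{k\le j}\hat h_ke^{\I k\theta}.$$
Then $c_j=0$ unless $-d\le j<d$, and $c_{j-2}-c_j=2\I\hat h_je^{\I j\theta}$. Using the first expression for $c_j$ when $j\ge0$ and the second when $j<0$, we obtain
\begin{equation}\label{div}
\frac{2\I\,h(\varphi)}{e^{2\I(\varphi-\theta)}-1}=\sum_jc_je^{\I j(\varphi-\theta)}=\sum_{|l|\le d/2}e^{2\I l\theta}(Q_lh)(\varphi),
\end{equation}
where
$$Q_lh=2\I\sum_{j\ge0}\hat h_{j+2l}e^{\I j\varphi}\quad(l\ge1),\qquad
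Q_lh=-2\I\sum_{j<0}\hat h_{j+2l}e^{\I j\varphi}\quad(l\le0).$$
The operators $Q_l$ do not depend on $\theta$. Each moves frequencies towards zero by $2|l|$, so $\|Q_l\|\le2\gamma_J$ for $|l|\ge J$.

Apply (\ref{div}) with $\theta=\theta_i$ to the entries of the row $u_i^\tr S$. This gives a row of forms
$$R_i=\sum_le^{2\I l\theta_i}\,u_i^\tr Q_lS .$$
The left side of (\ref{div}) shows that $R_i(\theta_i)v_i=\lambda_i$ and, by the second condition in (\ref{ker}), that $R_i(\theta_j)v_j=0$ for $j\ne i$. Therefore, for every column $\xi\in\R^m$,
\begin{equation}\label{key}
(\xi\cdot u_i)\lambda_i=\langle\T,\xi R_i\rangle=\sum_le^{2\I l\theta_i}\langle\T,\xi u_i^\tr Q_lS\rangle .
\end{equation}

Choose $\xi\in[-1,1]^m$ with $|\xi\cdot u_i|\ge|u_i|/(2r\sqrt m)$ for all $i$. This is possible because $u_i$ has a coordinate of modulus at least $|u_i|/\sqrt m$, so a uniformly random $\xi$ violates each inequality with probability at most $1/(2r)$. In addition to (\ref{ker}), require
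$$\langle\T,\xi u^\tr Q_lS\rangle=0\qquad(u\in\R^m,\ |l|<J).$$
These are $m(2J-1)$ further linear conditions, which leave a space of dimension at least $q$. On this space at most $d$ terms survive in (\ref{key}), all with $|l|\ge J$. As $\theta_i$ is real, $|e^{2\I l\theta_i}|=1$. Thus
$$|\lambda_i|\le4mrd\,\gamma_J\|\T\|\,\|S\|,$$
which also holds if $u_i=0$. Since $md\le M$, $r\le M$, $4\le M^2$ and $\|\T\|\le M$, the vector $\lambda$ satisfies $|\lambda|\le M^6\gamma_J\|S\|$.

By (\ref{adj}) the map $S\mapsto\lambda$ is injective. So $|\lambda|\le M^6\gamma_J\|(D\theta)^\tr\lambda\|$ on a subspace of $\C^r$ of dimension at least $q$, and the min--max principle gives the result.
\end{proof}

\begin{lemma}\label{sel}
Suppose that the tensors of rank at most $r$ form a set of positive measure. Then there are an $M$-dimensional manifold $\Gamma$, a local diffeomorphism from $\Gamma$ to the space of tensors, and smooth functions $-\pi/2<\theta_1<\dots<\theta_r<\pi/2$ on $\Gamma$ with the following properties.
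\begin{enumerate}
\item[(a)] The image of $\Gamma$ contains almost every tensor of rank at most $r$.
\item[(b)] Near each point of $\Gamma$, (\ref{dec}) holds with smooth real $u_i,v_i$.
\item[(c)] Let $\tau_1,\dots,\tau_M$ be linear coordinates of $\T$, and let $I\subset\{1,\dots,r\}$ and $K\subset\{1,\dots,M\}$ have $q$ elements each. The map $(\theta_I,\tau_{K^c}):\Gamma\to\R^M$ takes each value at no more than $M^{3r}$ points where its Jacobian is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
We first replace decompositions by linear recurrences, as is usual in realization theory. List the rows of $T_0,T_1,\dots,T_d$ in order as $f_1,\dots,f_{m(d+1)}$. For an unknown real $m\times r$ matrix $Y$ consider the $M-rn$ linear equations
\begin{equation}\label{rec}
f_{r+a+jm}=\sum_{k=1}^rY_{ak}f_{k+jm}\qquad(1\le a\le m,\ j\ge0,\ r+a+jm\le m(d+1)).
\end{equation}
Let $U$ consist of the first $m$ rows, and $X$ of the last $r$ rows, of the matrix $\binom{{\rm Id}_r}{Y}$. If (\ref{rec}) holds, use the recurrence to continue the sequence $f_k$ indefinitely, and let $\Phi_j$ have the rows $f_{1+jm},\dots,f_{r+jm}$. Then $\Phi_{j+1}=X\Phi_j$ and
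\begin{equation}\label{real}
T_j=U\Phi_j=UX^j\Phi_0 .
\end{equation}
If $X$ has real eigenvalues $t_1<\dots<t_r$, diagonalizing it gives (\ref{exp}). After rescaling $u_i$ this is (\ref{dec}) with $\theta_i=\arctan t_i$, and the decomposition is locally a smooth function of $(Y,\Phi_0)$.

Let $\mathcal A$ be the semialgebraic set of tensors for which (\ref{rec}) has such a solution. We claim that it contains (\ref{exp}) for generic $u_i,t_i$. For $1\le a\le m$ let $p_{a+jm}$ be the row $((u_i)_at_i^j)_{i=1}^r$, and let $W$ have the rows $p_1,\dots,p_r$. The monomials $(u)_at^j$ are linearly independent, so $W$ is generically invertible. Since $p_{k+m}=p_k\diag(t_i)$, the matrix $Y$ with rows $p_{r+a}W^{-1}$ solves (\ref{rec}), and $X=W\diag(t_i)W^{-1}$. This proves the claim. Every tensor of rank at most $r$ thus lies in the closure of $\mathcal A$. A semialgebraic set differs from its closure by a null set \cite[Section 2.8]{BCR}, so almost every such tensor lies in $\mathcal A$.

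Let $\varrho$ be the rank of the coefficient matrix of (\ref{rec}) for generic $\T$. As $\mathcal A$ has positive measure, the solutions $(\T,Y)$ form a set of dimension at least $M+mr-\varrho$. By (\ref{real}) this dimension is at most $mr+rn$. Hence $\varrho=M-rn$, the number of equations. Fix a minor $\Delta(\T)$ of this order that is not identically zero. Where $\Delta\ne0$, the solutions $Y$ are parametrized by a vector $\zeta$ of
$$s=r(m+n)-M$$
free entries. Note that $q+s\le r$. By Cramer's rule, $\Delta X$ is a polynomial in $(\T,\zeta)$ of degree at most $M$. The discriminant $E(\T,\zeta)$ of its characteristic polynomial has degree at most $r(r-1)M<M^3$.

We next select values of $\zeta$; if $s=0$ there is nothing to select. Where $\Delta E\ne0$, put $\psi=\zeta-\nabla_\zeta E/E$. By the theorems of Sard and Fubini there is a $\zeta_0$ such that, for almost every $\T$, the point $(\T,\zeta_0)$ is a regular value of $(\T,\zeta)\mapsto(\T,\psi)$. Let $\Gamma$ be the set of $(\T,\zeta)$ at which $\Delta\ne0$, the matrix $X$ has $r$ distinct real eigenvalues, $\psi=\zeta_0$, and $\partial\psi/\partial\zeta$ is invertible. The implicit function theorem makes $\T$ a local coordinate on $\Gamma$, and (b) follows.

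For $\T\in\mathcal A$ with $\Delta\ne0$, the $\zeta$ giving $r$ distinct real eigenvalues form a nonempty open set on whose boundary $E$ vanishes. The function $E^2\exp(-|\zeta-\zeta_0|^2)$ attains a maximum on this set, and at the maximum $\psi=\zeta_0$. This proves (a).

Finally, prescribe $\tau_{K^c}$ and values $\theta_i^0$ for $i\in I$. The corresponding points of $\Gamma$ solve
$$(\zeta-\zeta_0)E-\nabla_\zeta E=0,\qquad
\det\big(\Delta\tan\theta_i^0\,{\rm Id}_r-\Delta X\big)=0\quad(i\in I).$$
These are $s+q$ polynomial equations of degree at most $M^3$ in the $s+q$ unknowns $(\zeta,\tau_K)$. Near such a point the first $s$ equations cut out $\Gamma$ transversally. Since the eigenvalues are simple, the remaining polynomials are nonvanishing smooth multiples of the $\theta_i-\theta_i^0$. A point counted in (c) is therefore a nondegenerate solution. By B\'ezout's theorem there are at most $M^{3(s+q)}\le M^{3r}$ of these.
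\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
We may assume that the probability is positive, so that Lemma \ref{sel} applies. Take the coordinates $\tau$ orthonormal. The rank is invariant under scaling, the direction of $\T$ is independent of $\|\T\|$, and $\Pr_\omega(\|\T\|>M)\le1/M\le1/2$. Hence
$$\Pr\nolimits_\omega(\rank\T\le r)\le2\Pr\nolimits_\omega(\rank\T\le r,\ \|\T\|\le M).$$
At a point of $\Gamma$ with $\|\T\|\le M$, Lemma \ref{fast} and the Cauchy--Binet formula give
$$1\le(M^6\gamma_J)^q\sigma_1\cdots\sigma_q\le(M^6\gamma_J)^q\sum_{|I|=|K|=q}\Big|\det\frac{\partial\theta_I}{\partial\tau_K}\Big| .$$
Integrate over these points against the pullback of $\Pr_\omega$. In the term $(I,K)$, bound the Gaussian density of $\tau_K$ by $1$ and apply the area formula to $(\theta_I,\tau_{K^c})$. By (c), the integral of this term is at most $\pi^qM^{3r}$. There are at most $M^{2q}$ terms, so by (a)
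$$\Pr\nolimits_\omega(\rank\T\le r)\le2\pi^qM^{8q+3r}\gamma_J^{\,q}\le M^{14r}\gamma_J^{\,q},$$
where we used $M\ge2$ and $q\le r$.
\end{proof}

Specializing the weights gives the main estimate for Gaussian tensors.

\begin{theorem}\label{main}
Let $\T$ be Gaussian, and let $J$ be an integer with $J^3\ge14(d+1)^2\log M$. Then
\begin{equation}\label{mainb}
\Pr\Big(\rank\T\le\frac{M-4mJ}{m+n-1}\Big)\le\exp\Big(-\frac{mJ^3}{d+1}\Big).
\end{equation}
\end{theorem}

\begin{proof}
For $g=\sum_jg_jx^{d-j}y^j$, each entry of $\T(g)$ has variance $\sum_j|g_j|^2/\binom dj$. This is the squared norm of $g$ as a symmetric tensor, so it is invariant under unitary changes of variables. Passing to the variables $(x\pm\I y)/\sqrt2$ shows that the law of $\T$ is $\Pr_\omega$ with
$$\omega_k^2=2^d\Big/\binom d{(d+k)/2}.$$
For $j\ge0$,
$$\frac{\omega_j^2}{\omega_{j+2}^2}=\frac{(d+1)-(j+1)}{(d+1)+(j+1)}\le e^{-2(j+1)/(d+1)} .$$
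Multiplying consecutive ratios and using $1+3+\dots+(2J-1)=J^2$ gives $\gamma_J\le e^{-J^2/(d+1)}$.

Let $r$ be the integer part of the threshold in (\ref{mainb}). We may assume $r\ge1$. Then $q\ge2mJ$ and $r\le m(d+1)$, so the right side of (\ref{genb}) is at most
$$\exp\Big(14m(d+1)\log M-\frac{2mJ^3}{d+1}\Big)\le\exp\Big(-\frac{mJ^3}{d+1}\Big).\qedhere$$
\end{proof}

\section{The range of typical ranks}

Let $r_-$ and $r_+$ be the smallest and largest typical ranks. As recalled in the introduction, $r_-$ is the generic complex rank and the typical ranks are all the integers from $r_-$ to $r_+$.

Split an integer $s\ge0$ into $l$ nonnegative integer parts as equally as possible, and let $b(k,l,s)$ be the sum of the $k$ smallest parts. Then $b(k,l,s)\le ks/l$. No other splitting has a larger sum of its $k$ smallest parts, because moving a unit between two parts that differ by at least $2$, from the larger to the smaller, cannot decrease that sum.

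\begin{theorem}\label{range}
For all $1\le m\le n$ and $d\ge1$,
\begin{align}
\frac M{m+n}&\le r_-\le b\big(n,m+n,m(d+2)\big)\le\frac{M+mn}{m+n},\label{rminus}\\
\frac{M-m}{m+n-1}&\le r_+\le d+2+b\big(n-1,m+n-1,(m-1)(d+2)\big)\le\frac{M+mn}{m+n-1}.\label{rplus}
\end{align}
\end{theorem}

The bounds (\ref{rminus}) belong to classical partial realization theory \cite{Kal}, and we include them because they come from the same lemma as (\ref{rplus}). For the upper bound in (\ref{rplus}) we perturb a large decomposition of zero. This is related to the dependent compensators used for real pole placement in \cite{Wa,RW}, and to the regular cancellations of \cite{BM}.

Each row of a tensor is a linear functional on the space $V_d^n$ of columns of forms. Let $P$ be a matrix of forms with columns $P_j\in V_{\beta_j}^n$. We say that $P$ annihilates the tensor if all its rows vanish on $\mathcal K(P)=\sum_jV_{d-\beta_j}P_j$, where $V_i=0$ for $i<0$.

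\begin{lemma}\label{ann}
Let $\T$ be a real tensor with $m'\times n$ slices, and let $1\le k\le n$. There are integers $\beta_1,\dots,\beta_k\ge0$, with sum at most $b(k,m'+n,m'(d+2))$, such that the following holds. For every dense set $\mathcal P$ of real $n\times k$ matrices of forms with column degrees $\beta_1,\dots,\beta_k$, the tensor $\T$ is a limit of real tensors each annihilated by a member of $\mathcal P$.
\end{lemma}

\begin{proof}
Put $G(z)=\sum_jT_jz^{j+1}$. The pairs $(A,B)\in\R[z]^n\times\R[z]^{m'}$ with $B\equiv GA\pmod{z^{d+2}}$ form a free module, which has a basis matrix with determinant $z^{m'(d+2)}$. By column reduction \cite[Section 6.3]{Kai}, it has a basis whose column degrees add up to $m'(d+2)$. Let $\binom AB$ now denote the matrix of the $k$ basis columns of lowest degrees $\beta_1,\dots,\beta_k$. These degrees satisfy the stated bound.

Since $\binom AB$ has rank $k\le n$ over $\R(z)$, so does its product on the left with a generic real $n\times(n+m')$ matrix. Thus $A'=A+\Lambda B$ has rank $k$ for generic real $\Lambda$, and we may take $\Lambda$ arbitrarily small. The power series $G'=G({\rm Id}+\Lambda G)^{-1}$ satisfies $G'A'\equiv B\pmod{z^{d+2}}$. Let $\T'$ have as slices its coefficients of $z,\dots,z^{d+1}$. Then $\T'\to\T$ as $\Lambda\to0$.

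Write the $j$-th column of $A'$ as $\sum_{l=0}^{\beta_j}A'_{jl}z^l$. The $j$-th column of $B$ has degree at most $\beta_j$, so
$$\sum_lT'_{h-l}A'_{jl}=0\qquad(\beta_j\le h\le d).$$
This says that the matrix $P$ with columns $P_j=\sum_lA'_{jl}x^ly^{\beta_j-l}$ annihilates $\T'$. The columns of $P$, and of every nearby $\tilde P$, are independent over the rational functions. Hence $\mathcal K(\tilde P)$ has constant dimension near $P$ and varies continuously. To finish, let $\tilde P\to P$ within $\mathcal P$, and project the rows of $\T'$ orthogonally onto the annihilator of $\mathcal K(\tilde P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{range}]
The last inequality in each line follows from $b(k,l,s)\le ks/l$, and the first inequality in (\ref{rminus}) is the parameter count.

For the upper bound on $r_-$, apply Lemma \ref{ann} with $m'=m$ and $k=n$, and put $\beta=\sum\beta_j$. Let $\mathcal P$ consist of the matrices whose determinant has $\beta$ distinct roots in $\C\mathbb P^1$. This set is Zariski open, and diagonal matrices show that it is nonempty. For $P\in\mathcal P$ let $w_i\in\C^2$ represent the roots, and let $v_i^\tr$ span the left kernel of $P(w_i)$. If a column $h\in V_d^n$ satisfies $v_i^\tr h(w_i)=0$ for all $i$, then ${\rm adj}(P)h$ is divisible by $\det P$, so $h\in\mathcal K(P)$. The rows of a tensor annihilated by $P$ are therefore complex combinations of these $\beta$ functionals, and its complex rank is at most $\beta$. Real tensors are Zariski dense among complex ones, so (\ref{rminus}) follows.

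For the lower bound on $r_+$, suppose that $r\ge1$ and $r(m+n-1)<M-m$. Apply Theorem \ref{gen} with $J=1$ and $\omega_k=L^{|k|}$, where $L>1$. Then $q\ge1$ and $\gamma_1\le L^{-2}$, so $\Pr_\omega(\rank\T\le r)<1$ for large $L$. Hence $r_+>r$.

It remains to bound $r_+$ from above. If $m=1$, interpolation at $d+1$ real nodes suffices. Let $m\ge2$, and apply Lemma \ref{ann} with $k=n-1$ to the first $m-1$ rows of an arbitrary tensor $\T$. Again put $\beta=\sum\beta_j$. Let $\mathcal P$ consist of the matrices of rank $n-1$ at every point of $\C\mathbb P^1$. This set is Zariski open and contains the matrix with columns $x^{\beta_j}e_j+y^{\beta_j}e_{j+1}$, so it is dense.

Let $\T'$ have $m-1$ rows and be annihilated by $P\in\mathcal P$, and let $c\in V_\beta^n$ be the column of signed maximal minors of $P$. If $h\in V_d^n$ and $c^\tr h=0$, then $h$ is a combination of the columns of $P$ with homogeneous rational coefficients. These have no poles on $\C^2\setminus\{0\}$, so they are forms, and $h\in\mathcal K(P)$. Each row of $\T'$ therefore factors through the map $h\mapsto c^\tr h\in V_{d+\beta}$.

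Choose $r=d+\beta+2$ real angles $\theta_i$, distinct modulo $\pi$. The evaluations at these angles span the duals of $V_{d+\beta}$ and $V_d$. We can thus write $\T'$ and the last row $\T''$ of $\T$ as
$$\T'(g)=\sum_ig(\theta_i)\,u_i'\,c(\theta_i)^\tr,\qquad\T''(g)=\sum_ig(\theta_i)\,a_i^\tr,$$
with $u_i'\in\R^{m-1}$ and $a_i\in\R^n$. Any $r-1$ of the evaluations form a basis of the dual of $V_{d+\beta}$. So there are nonzero reals $\rho_i$ with $\sum_i\rho_ig(\theta_i)=0$ for all $g\in V_{d+\beta}$. Set
$$u_i=\binom{u_i'}{\rho_i/\varepsilon},\qquad v_i=c(\theta_i)+\frac{\varepsilon}{\rho_i}\,a_i .$$
In (\ref{dec}) the first $m-1$ rows are then $\T'+{\rm O}(\varepsilon)$, and the last row is
$$\frac1\varepsilon\sum_i\rho_ig(\theta_i)c(\theta_i)^\tr+\T''(g)=\T''(g).$$

Hence every tensor is a limit of tensors whose real rank is at most the middle bound in (\ref{rplus}). These form a dense semialgebraic set, whose complement is a null set. This completes the proof.
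\end{proof}

The bounds sometimes coincide. For example, if $m=2$, $n=4$ and $d=15k+5$ with $k\ge0$, the typical ranks are exactly
$$20k+8,\ 20k+9,\ \dots,\ 24k+10 .$$
For square slices we obtain a range whose length is of order $d$, uniformly in the size of the slices.

\begin{corollary}\label{square}
Let $m=n=N$ and $d=2\delta-1$ with $\delta\ge2$. Then
$$r_-=N\delta,\qquad N\delta+\lceil\delta/2\rceil\le r_+\le N\delta+\delta+1 .$$
In particular, for odd $d\ge5$ there are at least three typical ranks for every $N$.
\end{corollary}

\begin{proof}
We have $M/(2N)=N\delta=b(N,2N,N(2\delta+1))$. The lower bound in (\ref{rplus}) equals $N\delta+N(\delta-1)/(2N-1)$, which is strictly larger than $N\delta+(\delta-1)/2$. Finally,
$$(N-1)(2\delta+1)=(2N-1)\delta+(N-1-\delta).$$
When this number is split equally into $2N-1$ parts, fewer than $N$ parts exceed $\delta$. So the $N-1$ smallest have sum at most $(N-1)\delta$.
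\end{proof}

\section{Asymptotic rank and asymptotic decay}

Theorems \ref{main} and \ref{range} together determine the rank of a Gaussian tensor to leading order.

\begin{theorem}\label{asy}
Fix $m\le n$ and let $d\to\infty$. With probability tending to one, a Gaussian tensor satisfies
\begin{equation}\label{law}
\rank\T=\frac{mn}{m+n-1}\,d+{\rm O}\big(d^{2/3}(\log d)^{1/3}\big).
\end{equation}
In particular, the ratio of its real rank to its complex rank tends in probability to $(m+n)/(m+n-1)$. For every $\varepsilon>0$ there is a $c=c(m,n,\varepsilon)>0$ such that, for large $d$,
\begin{equation}\label{tail}
\Pr\Big(\rank\T\le\Big(\frac{mn}{m+n-1}-\varepsilon\Big)d\Big)\le e^{-cd^2}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound in (\ref{law}) holds almost surely by (\ref{rplus}). The lower bound is Theorem \ref{main} with the least admissible $J$, for which the exceptional probability is at most $M^{-14m(d+1)}$. The complex rank is almost surely $r_-$, which is given by (\ref{rminus}) up to ${\rm O}(1)$. For (\ref{tail}), take $J=\lfloor\varepsilon d/4\rfloor$.
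\end{proof}

We end with the counterpart of the probability studied in \cite{BF}. For $m=n=N$ and $d=2\delta-1$, let $P_{N,d}$ be the probability that a Gaussian tensor has the smallest typical rank $N\delta$.

\begin{corollary}\label{decay}
Let $m=n=N$, and let $d\to\infty$ through odd values, with $\log N={\rm o}(d)$. Then, with probability tending to one,
$$\Big(\frac14-{\rm o}(1)\Big)d\le\rank\T-N\delta\le\frac{d+3}2,$$
and $\log P_{N,d}\le-(1/512-{\rm o}(1))Nd^2$. For fixed $N$ the exponent $d^2$ is sharp: there is a constant $C_N$ with $\log P_{N,d}\ge-C_Nd^2$.
\end{corollary}

\begin{proof}
The threshold in (\ref{mainb}) is now $N\delta+N(\delta-4J)/(2N-1)$, and the least admissible $J$ is ${\rm o}(d)$. Together with Corollary \ref{square}, this gives the first statement. Taking $J=\lfloor\delta/4\rfloor$ gives the upper bound on $P_{N,d}$.

For the lower bound fix $N$, and let $C,C'$ denote constants depending on $N$. Put $r=N\delta$, and form the block Hankel matrices $H_0=(T_{i+j})$ and $H_1=(T_{i+j+1})$, where $0\le i,j<\delta$. If $H_0$ is invertible, then (\ref{rec}) has a solution, with $X=H_1H_0^{-1}$. So $\rank\T\le r$ whenever this matrix has $r$ distinct real eigenvalues.

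Let $t_i=i/r$, and let $\T^0$ be given by (\ref{exp}) with $u_i=v_i$ running through the standard basis of $\R^N$, each vector being used $\delta$ times. For $\T^0$ we have $H_0=WW^\tr$ and $H_1=W\diag(t_i)W^\tr$. Up to permutations, $W$ is a direct sum of $\delta\times\delta$ Vandermonde matrices. By Lagrange's interpolation formula the entries of $W^{-1}$ have modulus at most
$$\max_{1\le i\le\delta}\frac{(2r)^{\delta-1}}{(i-1)!\,(\delta-i)!}\le e^{Cd}.$$
If all entries of $\T-\T^0$ are at most $e^{-C'd}$ in modulus, with $C'$ large enough, then $W^{-1}H_1H_0^{-1}W$ is within $1/(3r)$ of $\diag(t_i)$ in operator norm. It then has exactly one eigenvalue in each of the disjoint discs of radius $1/(3r)$ about the $t_i$. These eigenvalues are real because the matrix is real.

The rank is thus at most $r$ on this cube of tensors, and also on the cube scaled by $2^{-d}$. The entries of a Gaussian tensor have standard deviations between $2^{-d/2}$ and $1$, so on the scaled cube each of the $M$ coordinate densities is bounded below by a positive constant. The scaled cube has side $2^{1-d}e^{-C'd}$ and dimension $M=N^2(d+1)$, so its probability is at least $e^{-C_Nd^2}$.
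\end{proof}

We do not claim that the error term in (\ref{law}) is optimal. The most likely rank for fixed $d>1$ and $N\to\infty$ is also left undetermined here.

\end{document}
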